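\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\osc}{osc}

\title{An Annealing Method and Size Bounds for Scale-Free Approximation of Quasiconvex Minimax and Multi-Objective Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rescaling each objective by an increasing function leaves the Pareto set unchanged, but changes the points found by a grid of reference vectors. We study finite sets that approximate the whole Pareto front, at relative resolution $\eps$ in the decision space, under all such rescalings at once. Consider $m$ continuous quasiconvex objectives on a convex body in $\R^n$, with $2\le m\le n$ and $\eps\le(300n)^{-2}$. We prove that the worst-case size of a smallest such set lies between $\eps^{-c\,m^{2/3}n^{1/3}}$ and $\eps^{-C\sqrt{mn}\,\ln^{3/2}m}$. The bounds do not match, but for fixed $m$ and large $n$ they exclude both the exponent $m-1$ of reference grids and the exponent $n$ of exhaustive search. The lower bound holds for smooth strongly convex objectives. The upper bound comes from a randomized annealing method and a dimension-free intersection inequality for log-concave measures. On a suitably rounded body, and for objectives without plateaus, the method needs only membership tests and comparisons between values of the same objective.
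\end{abstract}

\section{Introduction}

A common way to approximate a Pareto front is to solve a family of finite minimax problems. Anh and Thang \cite{AT} do this for quasiconvex and pseudoconvex objectives, with one Tchebycheff problem for each vector of the Das--Dennis grid \cite{DD}. They close with two directions for further work: reference techniques that cover the front whatever the scales of the objectives, and an extension to nonsmooth objectives. The first is natural for this class, since both quasiconvexity and Pareto optimality are preserved when $g_i$ is replaced by $\phi_i\circ g_i$ with $\phi_i$ increasing. This paper asks how many points are needed to cover the front under all these rescalings, and how to find them without smoothness.

For one fixed scale, a grid in the objective space gives $O_m(\eps^{-(m-1)})$ points when the objectives have unit range. This argument is due to Papadimitriou and Yannakakis \cite{PY}. Later work treats sets of nearly minimal size \cite{DY}, outer approximation for strictly quasiconvex problems \cite{Th}, and multiplicative covers of convex sets \cite{Co}. These guarantees refer to the numerical values of the objectives. For a single objective, accuracy has long been measured through sublevel sets, as in the analysis of cutting-plane methods \cite{NY} and in the comparison-based theory of Scheinberg and Xiong \cite{SX}.

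We carry the cutting-plane measure over to several objectives. Let $\X$ be the feasible set. A point $s$ represents $\theta$ if, for each objective, $s$ is at least as good as the worst point of $(1-\eps)\theta+\eps\X$. Let $N(m,n,\eps)$ be the worst-case number of points needed to represent every $\theta\in\X$. A grid in the decision space gives $(5n/\eps)^n$ points, while the fixed-scale theory suggests the exponent $m-1$. Our main result (Theorems \ref{thm:upper} and \ref{thm:lower}) is that, for continuous quasiconvex objectives,
\begin{equation}\label{eq:main}
c\,m^{2/3}n^{1/3}\ \le\ \frac{\ln N(m,n,\eps)}{\ln(1/\eps)}\ \le\ C\sqrt{mn}\,\ln^{3/2}m
\end{equation}
whenever $2\le m\le n$ and $\eps\le(300n)^{-2}$. So when $n$ exceeds a large multiple of $m$, no choice of $\eps^{-O(m)}$ reference vectors, each returning one point, covers every front irrespective of scale. On the other hand, for fixed $m$, quasiconvexity reduces the exponent from $n$ to $O(\sqrt n)$.

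The algorithm uses several known ideas: annealing over convex bodies \cite{KV}, pure adaptive search \cite{ZS}, and a separate reference point for each convex set, as in multiradial duality \cite{SG}. The main step of our analysis controls the volume gap between the unknown target set and its current outer approximation along the cooling schedule. For this we prove that $m$ convex sets, each of log-concave measure at least $3/4$, intersect in measure at least $m^{-Cm}$ in every dimension. The proof uses the localization method of Lov\'asz and Simonovits \cite{LS}, in the form with several constraints due to Fradelizi and Gu\'edon \cite{FG}.

The lower bound starts from the known approximation of the $q\times q$ triangular matrix in rank $O(\ln^3q)$ \cite{ALSV,KMR}. We show that such a matrix can be composed with itself arbitrarily often in a fixed dimension. The resulting configuration resembles the rough vertical curves of the Heisenberg group \cite{AY}. Remark \ref{rem:gap} relates the gap in \eqref{eq:main} to the gap in that matrix problem.

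Section 2 contains definitions and basic tools. Section 3 presents the algorithm and analyses one run. Section 4 derives the upper bound for the multiobjective problem, and Section 5 constructs the worst-case examples. The last section concludes.

\section{Preliminaries}

\subsection{Notations}

We write $B(x,r)$ for the closed Euclidean ball. The letters $c,C$ denote positive absolute constants that may change between occurrences. Let $\X\subset\R^n$ be a convex body, that is, a compact convex set with nonempty interior. A function on $\X$ is \emph{quasiconvex} if its sublevel sets are convex. Throughout, $g_1,\dots,g_m:\X\to\R$ are continuous and quasiconvex, $m,n\ge2$, and $0<\eps\le1/2$. Put
\[
\X_\eps(\theta)=(1-\eps)\theta+\eps\X,\qquad \osc_A f=\max_Af-\min_Af .
\]

\begin{definition}\label{def:net}
A finite set $S\subset\X$ is a \emph{scale-free $\eps$-Pareto set} if for every $\theta\in\X$ some $s\in S$ satisfies
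\begin{equation}\label{eq:cover}
g_i(s)\le\max_{\X_\eps(\theta)}g_i,\qquad i=1,\dots,m .
\end{equation}
We denote by $N(m,n,\eps)$ the supremum, over $\X$ and $g_1,\dots,g_m$, of the least size of such a set.
\end{definition}

The definition is invariant under affine changes of variables. Each $s\in S$ may be replaced by a Pareto optimal point that weakly dominates it.

\subsection{Basic Results}

The first statement explains the name.

\begin{proposition}\label{prop:equiv}
A finite set $S\subset\X$ is a scale-free $\eps$-Pareto set if and only if the following holds. For all continuous strictly increasing $\phi_1,\dots,\phi_m$ and every $\theta\in\X$, some $s\in S$ satisfies
\[
f_i(s)\le f_i(\theta)+\osc_{\X_\eps(\theta)}f_i\quad\text{for all }i,\qquad f_i=\phi_i\circ g_i .
\]
Moreover, \eqref{eq:cover} gives $f_i(s)\le f_i(\theta)+\eps\osc_\X f_i$ whenever $f_i$ is convex.
\end{proposition}

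\begin{proof}
Inequality \eqref{eq:cover} passes from $g_i$ to $f_i$, and $\theta\in\X_\eps(\theta)$. This gives the forward implication and the last claim. Conversely, fix $\theta$ and let $t_i$ be the right side of \eqref{eq:cover}. Take $\phi_i(t)=t+W\max\{t-t_i,0\}$. The oscillations on $\X_\eps(\theta)$ do not depend on $W$. Since $S$ is finite, for large $W$ only points satisfying \eqref{eq:cover} qualify.
\end{proof}

We repeatedly use the following fact. If $K$ is convex, $B(x,\rho)\subset K$ and $0<\vartheta<1$, then
\begin{equation}\label{eq:deep}
B(v,\vartheta\rho)\subset K\quad\text{for all }v\in x+(1-\vartheta)(K-x).
\end{equation}
In particular, a uniform point $v$ of a bounded such $K\subset\R^n$ satisfies $B(v,\rho/(4n))\subset K$ with probability at least $(1-1/(4n))^n\ge3/4$.

\begin{proposition}[\cite{Bo,Fr,LV1}]\label{prop:lc}
Weak limits of log-concave probability measures are log-concave. A log-concave probability measure has a log-concave density on the affine hull of its support. If $f$ is a log-concave density on $\R^k$ with mean zero and identity covariance, then:
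\begin{itemize}
\item[i)] every closed halfspace containing $0$ has measure at least $1/e$;
\item[ii)] the marginal density in every unit direction is at most $1$;
\item[iii)] $f\le e^kf(0)$.
\end{itemize}
\end{proposition}

Let $d=n+1$, and write points of $\R^d$ as $(w,y)\in\R^n\times\R$. For a bounded convex set $P\subset\R^n\times[0,1]$ of positive volume and $\beta\in\R$, define
\[
F_P(\beta)=\ln\int_Pe^{-\beta y}\,dw\,dy .
\]
Let $\mu_{P,\beta}$ be the probability measure on $P$ with density proportional to $e^{-\beta y}$. The next estimates are standard in annealing; see \cite{KV}.

\begin{lemma}\label{lem:gibbs}
We have $0\le F_P''(\beta)\le4d/(1+|\beta|)^2$. Under $\mu_{P,\beta}$,
\[
\E y\le\inf_Py+d/\beta\quad(\beta>0),\qquad \E y\ge\sup_Py-d/|\beta|\quad(\beta<0).
\]
\end{lemma}

\begin{proof}
We have $F_P'=-\E y$ and $F_P''=\operatorname{Var}y\in[0,1]$. By reflection and translation, assume that $\beta>0$, that $P$ is closed, and that $y$ is minimized over $P$ at the origin. Consider
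\[
d\ln\beta+F_P(\beta)=\ln\int_{\beta P}e^{-y}\,dw\,dy .
\]
This function is nondecreasing because $0\in P$, so $\E y\le d/\beta$. It is concave by Pr\'ekopa's theorem, because $\{(\beta,v):\beta>0,\ v\in\beta P\}$ is convex. Hence $F_P''\le\min\{1,d/\beta^2\}$, and $(1+|\beta|)\sqrt{F_P''}\le2\sqrt d$.
\end{proof}

The last tool is needed only for the implementation by comparisons.

\begin{theorem}[\cite{LV2}]\label{thm:sampler}
Let a convex set $P\subset\R^k$ be given by a membership oracle, together with $a,r,R$ such that $B(a,r)\subset P\subset B(a,R)$. The density proportional to $e^{\langle b,\cdot\rangle}$ on $P$ can be sampled with total variation error $\zeta$ using a number of oracle calls polynomial in $k$, $R/r$, $\|b\|R$ and $\ln(1/\zeta)$.
\end{theorem}

\section{An Annealing Algorithm with Random Level Cuts for Problem (MP)}

\subsection{Minimax problem}

For continuous increasing functions $\phi_i$, consider
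\begin{equation}\tag{MP}\label{MP}
\min_{\theta\in\X}\ G(\theta)=\max_i\phi_i(g_i(\theta)).
\end{equation}
Affine $\phi_i$ give the Tchebycheff problems of \cite{AT}. If \eqref{eq:cover} holds at a solution $\theta^*$, then $G(s)\le\max_{\X_\eps(\theta^*)}G$. Our algorithm is not told the $\phi_i$. We bound from below the probability that one run reaches any prescribed target.

\begin{assumption}\leavevmode
\begin{itemize}
\item[(A1)] $B(0,1)\subset\X\subset B(0,n)$.
\item[(A2)] $m\ln m\le n$.
\item[(A3)] The set $\{g_i=t\}$ has volume zero for every $i$ and every $t>\min g_i$.
\end{itemize}
\end{assumption}

We assume (A1) and (A2) throughout this section. By John's theorem, (A1) holds after an affine change of variables. The case excluded by (A2) is handled by a grid in Section 4.

Assumption (A3) is used only for the implementation by comparisons. It holds for convex functions and for differentiable pseudoconvex functions. Indeed, a level set is a difference of two convex sets. If it has positive volume, it has an interior point, which is a local and hence global minimizer.

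\subsection{The annealing algorithm}

The parameters are
\[
\rho=\frac\eps2,\qquad r=\frac\rho{4n},\qquad \bar\beta=\frac{8nd}{r},\qquad
h=\frac12\sqrt{\frac{m\ln m}{n}},\qquad L=\Big\lceil n\log_2\frac n\rho\Big\rceil+2 .
\]

\medskip
\noindent\textbf{Algorithm 1} (annealing with random level cuts).
\begin{enumerate}
\item For each $i$, choose $J_i$ uniformly in $\{1,\dots,L\}$ and $c_i$ uniformly in $\X$. Then, $J_i-1$ times, replace $c_i$ by a uniform point of $\{z\in\X:g_i(z)<g_i(c_i)\}$.
\item Set $\beta=-\bar\beta$ and $P=P_0$, where
\[
P_0=\{(w,y):0\le y\le1,\ w\in(1-y)\X\}.
\]
Define $\hat g_i(w,y)=g_i(w+yc_i)$ on $P_0$.
\item While $\beta<\bar\beta$, perform one of the following, each with probability $1/2$.
\begin{itemize}
\item \emph{Cooling.} Replace $\beta$ by $\beta+h(1+|\beta|)$.
\item \emph{Cut.} Choose $i$ uniformly in $\{1,\dots,m\}$ and draw $p\sim\mu_{P,\beta}$. Replace $P$ by $\{v\in P:\hat g_i(v)<\hat g_i(p)\}$.
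\end{itemize}
\item Draw $(w,y)\sim\mu_{P,\beta}$ and return $s=w$.
\end{enumerate}
If a set to be sampled has volume zero, the algorithm stops and returns $0$.

\medskip
Each $\hat g_i$ is quasiconvex, so $P$ stays convex. The output belongs to $\X$ because $0\in\X$. Its distribution is unchanged by strictly increasing rescalings of the objectives.

Near the apex $(0,1)$ of $P_0$, the $i$th objective is evaluated near its own anchor $c_i$, so the objectives do not conflict. On the base $y=0$ they are all evaluated at the same point. Cooling moves the measure from the apex to the base.

\subsection{Convergence of the algorithm}

We begin with the intersection inequality. Put
\[
\Lambda=\ln2+(m+2)\ln\big(10e\sqrt{2(m+2)}\big),\qquad \Lambda'=2\Lambda+8m\ln m .
\]
Both numbers are at most $Cm\ln m$.

\begin{lemma}\label{lem:inter}
Let $\mu$ be a compactly supported, absolutely continuous, log-concave probability measure on $\R^d$, with $d$ arbitrary. If $A_1,\dots,A_m$ are closed convex sets with $\mu(A_i)\ge3/4$, then $\mu(\bigcap_iA_i)\ge e^{-\Lambda}$.
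\end{lemma}

\begin{proof}
\emph{Low dimension.} Let $\nu$ be a log-concave probability measure with $\nu(A_i)\ge3/4$ for all $i$, whose support has dimension $k\le m+2$. We show that $\nu(\bigcap_iA_i)\ge e^{-\Lambda}$. This is clear if $k=0$. Otherwise, work in the affine hull of the support, with coordinates in which $\nu$ has mean zero and identity covariance.

Suppose that $\|v\|\le1/10$ and $v\notin A_i$. Some closed halfspace with $v$ on its boundary misses $A_i$. By Proposition \ref{prop:lc} i) and ii), its measure is at least $1/e-1/10>1/4$, a contradiction. Thus $B(0,1/10)\subset\bigcap_iA_i$.

By Markov's inequality, $\nu(B(0,\sqrt{2k}))\ge1/2$. For $\vartheta=1/(10\sqrt{2k})$, the density $f$ of $\nu$ satisfies
\[
f(\vartheta v)\ge\min\{f(0),f(v)\}\ge e^{-k}f(v).
\]
A change of variables gives $\nu(B(0,1/10))\ge\frac12(\vartheta/e)^k\ge e^{-\Lambda}$.

\emph{Reduction to low dimension.} We may assume $d\ge m+3$. Fix an open set $U\supset\bigcap_iA_i$. Enumerate as $T_1,T_2,\dots$ the surjective affine maps $\R^d\to\R^{m+3}$ with rational coefficients, and let $Q_0$ be the support of $\mu$.

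Given $Q_{j-1}$, the Borsuk--Ulam theorem provides a unit vector $\xi_j\in\R^{m+3}$ such that the halfspace $\{v:\langle\xi_j,T_jv\rangle\ge0\}$ bisects the $\mu$-measure of each of the $m+2$ sets
\[
Q_{j-1},\qquad Q_{j-1}\cap U,\qquad Q_{j-1}\cap A_i\quad(i=1,\dots,m).
\]
Let $Q_j$ be the part of $Q_{j-1}$ in this halfspace. The log-concave measures $\mu(\cdot\mid Q_j)$ give $U$ and each $A_i$ the same mass as $\mu$ does.

The convex set $Q_\infty=\bigcap_jQ_j$ has dimension at most $m+2$. Otherwise some $T_j$ would map it onto a neighbourhood of $0$, contrary to $\langle\xi_j,T_jv\rangle\ge0$ on $Q_\infty$.

Let $\nu$ be a weak limit of a subsequence of $\mu(\cdot\mid Q_j)$. It is log-concave and supported on $Q_\infty$. Since $A_i$ is closed and $U$ is open, $\nu(A_i)\ge3/4$ and $\nu(U)\le\mu(U)$. The first part gives $\mu(U)\ge e^{-\Lambda}$. Taking the infimum over $U$ completes the proof.
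\end{proof}

For the rest of the section, fix a ball $B(x,\rho)\subset\X$, unknown to the algorithm. Define the target sets
\[
K_i=\{z\in\X:g_i(z)\le t_i\},\qquad t_i=\max_{B(x,\rho)}g_i .
\]
Call the anchor $c_i$ \emph{good} if $B(c_i,r)\subset K_i$.

\begin{lemma}\label{lem:anchor}
With probability at least $(2L)^{-m}$, Step 1 ends with all anchors good.
\end{lemma}

\begin{proof}
Fix $i$. Let $p_1,p_2,\dots$ be the successive draws, continued independently of $J_i$, and let $\tau$ be the first index with $p_\tau\in K_i$. Every set sampled up to time $\tau$ contains $K_i$. Hence $\tau$ is almost surely finite and $p_\tau$ is uniform in $K_i$. By \eqref{eq:deep}, $B(p_\tau,r)\subset K_i$ with probability at least $3/4$.

Let $V_j$ be the fraction of the volume of $\X$ occupied by $\{g_i<g_i(p_j)\}$, kept at zero once it vanishes. For two independent points with the same law, the second is strictly better with probability at most $1/2$. Therefore $\E V_L\le2^{-L}$. If $\tau>L$, then $V_L\ge(\rho/n)^n$, so $\Pr(\tau>L)\le1/4$. It follows that
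\begin{equation}\label{eq:anchor}
\Pr\big(\tau\le L,\ B(p_\tau,r)\subset K_i\big)\ge1/2 .
\end{equation}
Given this event, $J_i=\tau$ with probability $1/L$. The draws for different $i$ are independent.
\end{proof}

In Lemmas \ref{lem:ends}--\ref{lem:cut} all anchors are assumed good. Put
\[
\hat K_i=\{v\in P_0:\hat g_i(v)\le t_i\},\qquad \hat K=\bigcap_i\hat K_i .
\]
These sets are closed and convex. Each $K_i$ contains $c_i$ and $B(x,\rho)$, so
\begin{equation}\label{eq:cone}
\hat K\supset\{((1-y)z,y):z\in B(x,\rho),\ 0\le y\le1\}.
\end{equation}
For a convex set $P$ with $\hat K\subset P\subset P_0$, define the \emph{gap}
\[
\Delta_P(\beta)=F_P(\beta)-F_{\hat K}(\beta)=-\ln\mu_{P,\beta}(\hat K)\ge0 .
\]

\begin{lemma}\label{lem:ends}
Initially $\Delta_{P_0}(-\bar\beta)\le\ln(4/3)$. If $P\supset\hat K$ and $\beta\ge\bar\beta$, then Step 4 returns a point of $\bigcap_iK_i$ with probability at least $\frac12e^{-\Delta_P(\beta)}$.
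\end{lemma}

\begin{proof}
For $(w,y)\in P_0$ we have $\|w+yc_i-c_i\|\le2n(1-y)$. Thus $(w,y)\in\hat K$ whenever $1-y\le r/(2n)$. Since $d/\bar\beta=r/(8n)$, Lemma \ref{lem:gibbs} and Markov's inequality show that this event has $\mu_{P_0,-\bar\beta}$-measure at least $3/4$.

In Step 4 the sample lies in $\hat K$ with probability $e^{-\Delta_P(\beta)}$. Condition on this event, so that its law is $\mu_{\hat K,\beta}$. Since $(x,0)\in\hat K$, the same argument gives $y\le r/(2n)$ with probability at least $3/4$.

Given such a $y$, the point $w$ is uniform in the corresponding slice of $\hat K$. By \eqref{eq:cone}, this slice contains a ball of radius $\rho/2$. By \eqref{eq:deep}, it contains $B(w,r/2)$ with probability at least $3/4$. In that case it contains $w-yc_i$ for every $i$, because $\|yc_i\|\le r/2$. Therefore
\[
g_i(w)=\hat g_i(w-yc_i,y)\le t_i .
\]
Finally, $(3/4)^2\ge1/2$.
\end{proof}

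\begin{lemma}\label{lem:cool}
If $P\supset\hat K$ and $\Delta_P(\beta)\le\Lambda$, then the gap after a cooling step is at most $\Lambda'$.
\end{lemma}

\begin{proof}
Let $\delta=h(1+|\beta|)$. By (A2), $h\le1/2$, so $1+|\beta'|\ge(1+|\beta|)/2$ whenever $|\beta'-\beta|\le\delta$. Lemma \ref{lem:gibbs} gives
\[
F_P(\beta+\delta)-2F_P(\beta)+F_P(\beta-\delta)\le16dh^2\le8m\ln m .
\]
The corresponding second difference of the convex function $F_{\hat K}$ is nonnegative. Subtracting,
\[
\Delta_P(\beta+\delta)\le2\Delta_P(\beta)-\Delta_P(\beta-\delta)+8m\ln m .
\]
The claim follows because $\Delta_P(\beta-\delta)\ge0$.
\end{proof}

\begin{lemma}\label{lem:cut}
Suppose that $P\supset\hat K$ and $\Delta_P(\beta)>\Lambda$. There is an index $i$ such that, with probability at least $1/8$, a cut with this index retains $\hat K$ and decreases the gap by at least $1/8$.
\end{lemma}

\begin{proof}
Write $\mu=\mu_{P,\beta}$. By Lemma \ref{lem:inter}, $\mu(\hat K_i)<3/4$ for some $i$. So $p\notin\hat K_i$ with probability greater than $1/4$. In that case $\hat g_i(p)>t_i$, and the cut retains $\hat K$.

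The mass removed is the upper tail probability $\mu\{v:\hat g_i(v)\ge\hat g_i(p)\}$. Since $p\sim\mu$, it is less than $1/8$ with probability at most $1/8$. Hence, with probability at least $1/8$, we have $p\notin\hat K_i$ and the mass removed is at least $1/8$. The gap then decreases by at least $\ln(8/7)>1/8$.
\end{proof}

\begin{theorem}\label{thm:run}
Assume (A1) and (A2). For every ball $B(x,\eps/2)\subset\X$, the output of Algorithm 1 satisfies
\[
\Pr\Big(g_i(s)\le\max_{B(x,\eps/2)}g_i\ \text{ for all }i\Big)\ \ge\ (n/\eps)^{-C\sqrt{mn}\,\ln^{3/2}m}.
\]
\end{theorem}

\begin{proof}
A cooling step multiplies $1+|\beta|$ by $1-h$ while $\beta$ stays negative, and by $1+h$ once $\beta\ge0$. At most one step crosses zero. So the number $J$ of cooling steps needed to finish is deterministic, and $J\le Ch^{-1}\ln(n/\eps)$.

Suppose the anchors are good. Call an iteration of Step 3 \emph{favourable} in either of two cases: the gap is at most $\Lambda$ and the iteration cools, or the gap exceeds $\Lambda$ and the iteration makes a cut as in Lemma \ref{lem:cut}. Given that all earlier iterations were favourable, the next one is favourable with probability at least $1/(16m)$.

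Along a run of favourable iterations, $P\supset\hat K$, and the gap never exceeds $\Lambda'$, by Lemmas \ref{lem:ends} and \ref{lem:cool}. At most $8\Lambda'$ cuts separate consecutive cooling steps. Such a run therefore ends within
\[
T=(8\Lambda'+1)J\le C\sqrt{mn\ln m}\,\ln(n/\eps)
\]
iterations. By Lemmas \ref{lem:anchor} and \ref{lem:ends}, the probability of success is at least
\[
(2L)^{-m}\,(16m)^{-T}\,\tfrac12e^{-\Lambda'} .
\]
Assumption (A2) implies $m\le n$, and the stated bound follows.
\end{proof}

\begin{theorem}\label{thm:comp}
Assume (A1)--(A3). Algorithm 1 has an implementation that uses only membership tests for $\X$ and tests of the form $g_i(z)<g_i(z')$. The expected number of tests is polynomial in $n$ and $1/\eps$, and Theorem \ref{thm:run} remains valid with a larger $C$.
\end{theorem}

\begin{proof}
Membership in each sampled set can be decided by these tests. To apply Theorem \ref{thm:sampler}, we must also maintain an interior point $a$. Put
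\[
\eta=\frac1{100L},\qquad \vartheta=\frac{\eta}{d+2\bar\beta},\qquad r'=\frac{\vartheta\rho}{8n},\qquad \zeta=\min\{\eta^4,\tfrac14e^{-\Lambda'}\}.
\]
Call the sampler with centre $a$, radii $r'$ and $3n$, and error $\zeta$. Initially, $a=0$ is valid for $\X$ and $a=(0,1/2)$ is valid for $P_0$. At every cut, in Step 1 or Step 3, draw $\eta^{-2}$ further points from the measure in use before the cut. Let the new $a$ be the first of them that survives the cut. Return $0$ if none survives, or if the sampler fails to give a point of its set within its allowed number of calls.

We bound the additional loss at each cut in the favourable runs considered above, first for exact samples. These cuts are at levels above $t_i\ge\min g_i$. By (A3), the law of $g_i$ or $\hat g_i$ has no atoms at these levels. So the probability of making such a cut and retaining mass less than $\eta$ is at most $\eta$. If the mass retained is at least $\eta$, some further point survives except with probability $e^{-1/\eta}\le\eta$, and the first survivor is distributed according to the new measure.

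The new set contains $K_i$ or $\hat K$. In both cases it contains a ball of radius $\rho/(8n)$; for $\hat K$, use \eqref{eq:cone} and the centre $(x/2,1/2)$. Since $|\beta|\le2\bar\beta$, the homothetic copy in \eqref{eq:deep} has measure at least
\[
(1-\vartheta)^de^{-2\bar\beta\vartheta}\ge1-\eta .
\]
So $B(a,r')$ lies in the new set except with probability $\eta$. Sampling errors add at most $(\eta^{-2}+1)\zeta\le\eta$. The total loss is at most $4\eta$ per cut.

Consequently, the bound $1/2$ in \eqref{eq:anchor} becomes $1/2-4\eta L\ge1/4$, and the probability $1/8$ in Lemma \ref{lem:cut} becomes $1/8-4\eta\ge1/16$. The last sample succeeds with probability at least $\frac12e^{-\Lambda'}-\zeta\ge\frac14e^{-\Lambda'}$. The proof of Theorem \ref{thm:run} applies with these constants.

Step 1 makes at most $mL$ cuts, and Step 3 has at most $2J$ iterations in expectation. Only the latest cut for each objective needs to be stored. This gives the bound on the number of tests.
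\end{proof}

\section{Multiobjective Optimization Problem}

We now cover the whole front of
\begin{equation}\tag{MOP}\label{MOP}
\min_{\theta\in\X}\ (g_1(\theta),\dots,g_m(\theta)).
\end{equation}
Independent runs of Algorithm 1 take the place of the loop over reference vectors.

\begin{theorem}\label{thm:upper}
For all $m,n\ge2$ and $0<\eps\le1/2$, every problem \eqref{MOP} with continuous quasiconvex objectives on a convex body has a scale-free $\eps$-Pareto set of size at most
\[
(n/\eps)^{C\sqrt{mn}\,\ln^{3/2}m}.
\]
Under (A1) and (A3), such a set can be found with probability at least $1-2^{-n}$, using an expected number of membership tests and comparisons bounded by an expression of the same form.
\end{theorem}

\begin{proof}
By affine invariance we may assume (A1). Let $\mathcal N\subset\X$ be a maximal set of points at mutual distances greater than $\eps/2$. Comparing volumes gives $|\mathcal N|\le(5n/\eps)^n$. For each $\theta\in\X$ we have $B((1-\eps)\theta,\eps)\subset\X_\eps(\theta)$. Hence $\X_\eps(\theta)$ contains $B(x,\eps/2)$ for some $x\in\mathcal N$.

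Suppose (A2) holds, and let $p_*$ be the lower bound in Theorem \ref{thm:run}. Let $S$ consist of the outputs of $\lceil p_*^{-1}n\ln(10n/\eps)\rceil$ independent runs. For a fixed $x\in\mathcal N$ with $B(x,\eps/2)\subset\X$, all runs fail with probability at most $(10n/\eps)^{-n}$. By the union bound, $S$ is a scale-free $\eps$-Pareto set with probability at least $1-2^{-n}$. Theorem \ref{thm:comp} bounds the number of tests.

Suppose (A2) fails, so that $n<\sqrt{mn\ln m}$. Take an $\eps$-net of $B(0,n)$ with at most $(3n/\eps)^n$ points, and keep those in $\X$. This set meets every $\X_\eps(\theta)$ and satisfies the claimed bound.
\end{proof}

For $\eps\le1/n$, this is the upper bound in \eqref{eq:main}. The same set $S$ serves all problems \eqref{MP}: for every choice of the $\phi_i$, and in particular for every reference vector,
\[
\min_SG\ \le\ \min_\X G+\osc_{\X_\eps(\theta^*)}G ,
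\]
where $\theta^*$ is any minimizer of $G$.

Quasiconvexity cannot be dropped. A cube contains $(c/\eps)^n$ disjoint sets $\X_\eps(\theta)$. Let $g_1$ be continuous and take a different constant value on each, and let $g_2=-g_1$. Then each of these sets needs its own representative.

\section{Worst-Case Examples}

The examples are built from sequences whose initial segments can be separated from their final segments.

\begin{definition}
A \emph{$(Q,\Gamma,\sigma)$-chain} in $\R^k$ consists of points $\theta_1,\dots,\theta_Q$ and affine functions $\ell_1,\dots,\ell_Q$ with $\|\theta_b\|\le\Gamma$, $\|\nabla\ell_a\|\le\Gamma$, and
\[
\ell_a(\theta_b)\le0\quad(b\le a),\qquad \ell_a(\theta_b)\ge\sigma>0\quad(b>a).
\]
\end{definition}

\begin{lemma}\label{lem:hard}
Suppose there is a $(Q,\Gamma,\sigma)$-chain in $\R^{n'}$. Let $\kappa\ge1$ be an integer with $\kappa n'\le n$ and $2\kappa\le m$, and let $\eps\le\sigma/(8\sqrt\kappa\,\Gamma^2)$. Then there are $m$ strongly convex $C^\infty$ objectives on a ball in $\R^n$ for which every scale-free $\eps$-Pareto set has at least $Q^\kappa$ points.
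\end{lemma}

\begin{proof}
Let $\X=B(0,\sqrt\kappa\,\Gamma)$, and split the first $\kappa n'$ coordinates of $z$ into blocks $z^1,\dots,z^\kappa\in\R^{n'}$. Fix a convex $C^\infty$ function $\chi$ that vanishes on $(-\infty,0]$ and is positive elsewhere. For a large number $W$, set
\[
g_{2j-1}(z)=\sum_aW^a\chi\Big(\ell_a(z^j)-\frac\sigma4\Big),\qquad
g_{2j}(z)=\sum_aW^{-a}\chi\Big(\frac{3\sigma}4-\ell_a(z^j)\Big).
\]
Any remaining objectives are zero.

Consider $\theta=(\theta_{b_1},\dots,\theta_{b_\kappa},0)\in\X$. On $\X_\eps(\theta)$, the value $\ell_a(z^j)$ differs from $\ell_a(\theta_{b_j})$ by at most $2\sqrt\kappa\,\Gamma^2\eps\le\sigma/4$. On this set, only terms with $a<b_j$ contribute to $g_{2j-1}$, and only terms with $a\ge b_j$ contribute to $g_{2j}$. For large $W$, uniformly in $b_1,\dots,b_\kappa$,
\[
\max_{\X_\eps(\theta)}g_{2j-1}<W^{b_j}\chi(\sigma/4),\qquad
\max_{\X_\eps(\theta)}g_{2j}<W^{1-b_j}\chi(\sigma/4).
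\]
Add to every objective a positive multiple of $\|z\|^2$, small enough to preserve these finitely many strict inequalities. The objectives are now strongly convex.

If $s$ satisfies \eqref{eq:cover} for this $\theta$, then $\ell_a(s^j)<\sigma/2$ for $a\ge b_j$ and $\ell_a(s^j)>\sigma/2$ for $a<b_j$. Thus $s$ determines $(b_1,\dots,b_\kappa)$.
\end{proof}

The next lemma is a form of the known bound on the approximate rank of the triangular matrix \cite{ALSV,KMR}. We include a proof to control the norms.

\begin{lemma}\label{lem:gadget}
Let $q\ge2$ and $k\ge8(2+\ln q)^3$ be integers. There are vectors $u_a,x_b\in\R^{2k}$, $1\le a,b\le q$, of squared norm at most $2+\ln q$, such that $M(a,b)=\langle u_a,x_b\rangle$ satisfies
\begin{equation}\label{eq:gadget}
M(a,a)=0,\qquad |M(a,b)-\sign(b-a)|\le1/2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\omega_l=(2l-1)\pi/q$ for $1\le l\le q$. We have $\sum_l\cos j\omega_l=0$ for $0<j<q$, and
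\[
\cot(\omega/2)\sin t\omega=1+2\sum_{j=1}^{t-1}\cos j\omega+\cos t\omega .
\]
Hence $q^{-1}\sum_l\cot(\omega_l/2)\sin t\omega_l=1$ for $t=1,\dots,q-1$. Moreover,
\[
\gamma:=\frac1q\sum_l|\cot(\omega_l/2)|\le2\sum_{l=1}^q\frac1{2l-1}\le2+\ln q .
\]
Choose $l$ with probability proportional to $|\cot(\omega_l/2)|$, and let $\alpha$ be $\omega_l$ multiplied by the sign of that cotangent. Then $\gamma\,\E\sin t\alpha=1$ for $t=1,\dots,q-1$.

Take independent copies $\alpha_1,\dots,\alpha_k$. By Hoeffding's inequality, $\frac\gamma k\sum_j\sin t\alpha_j$ differs from $1$ by more than $1/2$ with probability at most $2e^{-k/(8\gamma^2)}<1/q$. Fix an outcome for which this happens for no $t$, and set
\[
u_a=\sqrt{\gamma/k}\,(-\sin a\alpha_j,\ \cos a\alpha_j)_{j\le k},\qquad
x_b=\sqrt{\gamma/k}\,(\cos b\alpha_j,\ \sin b\alpha_j)_{j\le k}.
\]
Then $M(a,b)=\frac\gamma k\sum_j\sin((b-a)\alpha_j)$, which gives \eqref{eq:gadget}.
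\end{proof}

We now reuse the same coordinates at every scale. One extra coordinate cancels the interactions that would otherwise destroy the order.

\begin{lemma}\label{lem:compose}
Suppose that $u_a,x_b\in\R^{k'}$, $1\le a,b\le q$, have norm at most $D$ and satisfy \eqref{eq:gadget}. Then for every integer $l\ge1$ there is a $(q^l,\,2D+1,\,\frac14\,900^{1-l})$-chain in $\R^{k'+1}$.
\end{lemma}

\begin{proof}
Let $\lambda=1/30$. Index the chain by words $a=(a_0,\dots,a_{l-1})\in\{1,\dots,q\}^l$ in lexicographic order. Define
\begin{align*}
U_a&=\sum_j\lambda^ju_{a_j},& \varphi(a)&=\sum_{j>j'}\lambda^{j+j'}M(a_j,a_{j'}),\\
X_b&=\sum_j\lambda^jx_{b_j},& \psi(b)&=\sum_{j<j'}\lambda^{j+j'}M(b_j,b_{j'}).
\end{align*}
Take $\theta_b=(X_b,\psi(b))$ and $\ell_a(X,t)=\langle U_a,X\rangle-t-\varphi(a)$. Since $\|U_a\|,\|X_b\|\le2D$ and $|\psi(b)|\le1$, the norm conditions hold. Expanding gives $\ell_a(\theta_b)=\sum_{j,j'}\lambda^{j+j'}e_{jj'}$, where
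\[
e_{jj'}=\begin{cases}
M(a_j,b_{j'})-M(b_j,b_{j'}),&j<j',\\
M(a_j,b_j),&j=j',\\
M(a_j,b_{j'})-M(a_j,a_{j'}),&j>j'.
\end{cases}
\]
In every case $|e_{jj'}|\le3$, and $e_{jj'}=0$ if $a$ and $b$ agree at position $\min\{j,j'\}$. In particular, $\ell_a(\theta_a)=0$. If the words first differ at position $p$, then
\[
\big|\lambda^{-2p}\ell_a(\theta_b)-M(a_p,b_p)\big|\le3\big((1-\lambda)^{-2}-1\big)<\tfrac14 .
\]
So $\ell_a(\theta_b)$ has the sign of $b_p-a_p$, and its absolute value is at least $\lambda^{2p}/4\ge\frac14\,900^{1-l}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $2\le m\le n$ and $\eps\le(300n)^{-2}$. There are $m$ strongly convex $C^\infty$ objectives on a ball in $\R^n$, depending on $\eps$, for which every scale-free $\eps$-Pareto set has at least $\eps^{-c\,m^{2/3}n^{1/3}}$ points.
\end{theorem}

\begin{proof}
Put $\kappa=\lfloor m/2\rfloor\ge m/3$ and $n'=\lfloor n/\kappa\rfloor\ge n/m$. Let $n_0$ be a large absolute constant.

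Suppose $n'\ge n_0$, and take
\[
k=\Big\lfloor\frac{n'-1}2\Big\rfloor,\qquad q=\big\lfloor\exp(k^{1/3}/2-2)\big\rfloor,\qquad l=\Big\lceil\frac{\ln(1/\eps)}{2\ln900}\Big\rceil .
\]
Then $q\ge2$ and $\ln q\ge c(n/m)^{1/3}$. Lemmas \ref{lem:gadget} and \ref{lem:compose} give a chain in $\R^{n'}$ with $Q=q^l$, $\Gamma\le3n^{1/6}$ and $\sigma\ge\sqrt\eps/4$. We have
\[
\frac{\sigma}{8\sqrt\kappa\,\Gamma^2}\ge\frac{\sqrt\eps}{288n}\ge\eps,
\]
so Lemma \ref{lem:hard} applies, and
\[
\ln Q^\kappa=\kappa l\ln q\ge c\,m(n/m)^{1/3}\ln(1/\eps).
\]

Suppose $n'<n_0$. Take $Q=\lceil\eps^{-1/2}\rceil$. The points $b/Q$ and the functions $t\mapsto t-a/Q$ form a $(Q,1,1/Q)$-chain in $\R$. Since $8\sqrt\kappa\,Q\eps\le16\sqrt{n\eps}\le1$, Lemma \ref{lem:hard} gives at least $\eps^{-\kappa/2}$ points. In this case $m^{2/3}n^{1/3}\le C\kappa$, which completes the proof.
\end{proof}

\begin{remark}\label{rem:gap}
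Let $R(q)$ be the least rank of a matrix $A$ that approximates the $q\times q$ upper triangular $0/1$ matrix entrywise within $1/4$. The bounds in \cite{ALSV,KMR} are
\[
c\ln^2q\le R(q)\le C\ln^3q .
\]
The matrix $A-A^\top$ satisfies \eqref{eq:gadget}. Lemmas \ref{lem:compose} and \ref{lem:hard} therefore give
\[
N\big(2,\,2R(q)+1,\,\eps\big)\ge\eps^{-c\ln q}\quad\text{for all small }\eps .
\]
If $R(q)=O(\ln^2q)$, the exponent $\sqrt n$ in Theorem \ref{thm:upper} has the optimal order for two objectives. Conversely, lowering it to $o(\sqrt n)$ would improve the cited lower bound on $R(q)$.
\end{remark}

\section{Conclusion}

For a fixed number of continuous quasiconvex objectives and small $\eps$, covering the Pareto front irrespective of scale takes polynomially many points in $1/\eps$. The worst-case exponent has order between $n^{1/3}$ and $n^{1/2}$. The upper bound needs no smoothness, and the lower bound holds for smooth strongly convex objectives. Their condition numbers are unrestricted, as is natural when arbitrary rescalings are allowed.

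We have not determined the exact order of the exponent. It also remains open whether the bound $m^{-Cm}$ in Lemma \ref{lem:inter} can be improved to $e^{-Cm}$. This would remove a factor $\sqrt{\ln m}$ from the exponent in Theorem \ref{thm:upper}.

\begin{thebibliography}{99}

\bibitem{ALSV} N. Alon, T. Lee, A. Shraibman, S. Vempala. The approximate rank of a matrix and its algorithmic applications. \emph{Proc. STOC}, 2013.

\bibitem{AT} Nguyen Duc Anh, Tran Ngoc Thang. A steepest gradient method with nonmonotone adaptive step-sizes for the nonconvex minimax and multi-objective optimization problems. arXiv:2502.02010, 2025.

\bibitem{AY} G. Antonelli, R. Young. Vertical curves and vertical fibers in the Heisenberg group. Preprint, 2024.

\bibitem{Bo} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 1974.

\bibitem{Co} S. Compton, G. Lugosi, J. Mourtada, J. Qian, N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

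\bibitem{DD} I. Das, J. E. Dennis. Normal-boundary intersection: a new method for generating the Pareto surface in nonlinear multicriteria optimization problems. \emph{SIAM J. Optim.} 8, 1998.

\bibitem{DY} I. Diakonikolas, M. Yannakakis. Small approximate Pareto sets for bi-objective shortest paths and other problems. arXiv:0805.2646, 2008.

\bibitem{Fr} M. Fradelizi. Sections of convex bodies through their centroid. \emph{Arch. Math.} 69, 1997.

\bibitem{FG} M. Fradelizi, O. Gu\'edon. A generalized localization theorem and geometric inequalities for convex bodies. \emph{Adv. Math.} 204, 2006.

\bibitem{KV} A. T. Kalai, S. Vempala. Simulated annealing for convex optimization. \emph{Math. Oper. Res.} 31, 2006.

\bibitem{KMR} B. S. Kashin, Yu. V. Malykhin, K. S. Ryutin. Kolmogorov width and approximate rank. \emph{Proc. Steklov Inst. Math.} 303, 2018.

\bibitem{LS} L. Lov\'asz, M. Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} 4, 1993.

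\bibitem{LV1} L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.

\bibitem{LV2} L. Lov\'asz, S. Vempala. Hit-and-run from a corner. \emph{SIAM J. Comput.} 35, 2006.

\bibitem{NY} A. S. Nemirovsky, D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{PY} C. H. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. \emph{Proc. FOCS}, 2000.

\bibitem{SG} T. Samakhoana, B. Grimmer. Scalable projection-free optimization methods via multiradial duality theory. arXiv:2403.13688, 2024.

\bibitem{SX} K. Scheinberg, Z. Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867, 2026.

\bibitem{Th} T. N. Thang, V. K. Solanki, T. A. Dao, N. T. N. Anh, H. V. Pham. A monotonic optimization approach for solving strictly quasiconvex multiobjective programming problems. arXiv:2003.07549, 2020.

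\bibitem{ZS} Z. B. Zabinsky, R. L. Smith. Pure adaptive search in global optimization. \emph{Math. Program.} 53, 1992.

\end{thebibliography}

\end{document}
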